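\documentclass[11pt]{amsart}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{rems}[thm]{Remarks}
\newtheorem{exm}[thm]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Rn}{{\R^n}}
\newcommand{\cont}{{\mathcal C}}
\newcommand{\Star}{\textup{(Star)}}
\newcommand{\Conn}{\textup{(Conn)}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[Which costs have star-shaped Laguerre cells]
{Which Costs Have Star-Shaped Laguerre Cells:\\
the positive, coercive, shift invariant case}
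\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this work, we prove a converse to the theorem of Dieci and Omarov that the
Laguerre cells of a norm are star-shaped.  We consider costs $c(x,y)=h(x-y)$
on $\Rn$, $n\ge 2$, where $h$ is continuous, zero at the origin, positive
elsewhere, and tends to infinity at infinity.  No convexity or smoothness is
assumed.  We show that all nonempty Laguerre cells in $\Rn$ are star-shaped,
each with respect to some point, in exactly three cases: $h$ is a possibly
asymmetric norm, $h$ is a positive definite quadratic form, or
$h(x)=|x|^2-(x_1-\beta)_+^2$, $\beta>0$, in suitable linear coordinates.  For
any other cost in this class, every compact convex domain that contains a
large enough ball carries a semi-discrete optimal transport problem with a
cell that is not star-shaped.  We also show that connectedness of the cells
already forces $h$ to be convex, and to be quadratic if it grows
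superlinearly.
\end{abstract}

\maketitle

\section{Introduction}\label{Intro}
In this work we determine which cost functions give star-shaped Laguerre
cells, among the continuous costs on $\Rn$, $n\ge2$, that are positive, shift
invariant and coercive.  We have three goals: (i) to find out how far the
star-shapedness theorem of Dieci and Omarov \cite{DO} can be extended, (ii) to
exhibit costs, neither norms nor quadratic, whose cells are still star-shaped,
and (iii) to see what is gained by asking only that the cells be connected.

A semi-discrete optimal transport (OT) problem asks for the cheapest way to
move a probability density on a convex domain $\Omega$ onto given masses at
finitely many target points $y_1,\dots,y_N$.  By duality, the solution is
described by weights $w_1,\dots,w_N$: the mass at $x$ goes to a target that
minimizes $c(x,y_i)-w_i$.  The set of points at which $y_i$ is a minimizer is
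its Laguerre cell.  Newton's method for the weights has to integrate over the
cells at each step, so their shape matters a great deal in practice.

There are two well known situations where the shape is simple.  For the square
of the Euclidean norm, the cells are convex polyhedra \cite{Aurenhammer}.  For
any norm, each cell is star-shaped with respect to its target point.  This is
\cite[Theorem 2.12]{DO}; the Euclidean case is older, e.g., see \cite{Sharir}.
The algorithm of \cite{DO} is built on this fact, since it traces and
integrates each cell in polar coordinates.  The proof of star-shapedness uses
the triangular inequality and homogeneity, and it is natural to ask whether
these can be relaxed.

If the center of the star has to be the target point, it is elementary that
they cannot (Remark \ref{Rem_Target}).  But polar coordinates may be placed at
any point that sees the whole cell, and the quadratic cost shows that such a
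point may exist even when the target lies outside its cell.  So we allow the
center to be any point, depending on the cell in any way.  Writing
$c(x,y)=h(x-y)$, our main contributions, all for the class of costs described
above, are the following.
\begin{itemize}
\item[(i)] The cells in $\Rn$ are always star-shaped if and only if $h$ is a
possibly asymmetric norm, a positive definite quadratic form, or, in suitable
linear coordinates,
\begin{equation}\label{Huber}
h(x)=|x|^2-(x_1-\beta)_+^2\ ,\qquad \beta>0\ .
\end{equation}
Star-shapedness on a family of convex domains containing arbitrarily large
balls already forces $h$ to be on this list (Theorem \ref{Thm_Main}).  For
symmetric costs, only the two known situations remain.
\item[(ii)] If the cells are merely connected, in $\Rn$ or on such a family of
domains, then $h$ is convex.  If moreover $h$ is superlinear, then it is a
quadratic form (Theorem \ref{Thm_Conn}).
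\item[(iii)] For homogeneous costs, one domain is enough.  On any fixed convex
domain, the cost $\|x-y\|_p^q$ always has connected cells only when $q=1$ or
$p=q=2$ (Example \ref{Exm_Powers}).
\end{itemize}

The closest earlier result we know of is due to Huesmann \cite{Huesmann}.  For
the powers $|x-y|^q$ of the Euclidean norm, with $q>1$ and $q\ne2$, he
constructed a convex domain and two targets giving a disconnected cell.  For
smooth nondegenerate costs, Loeper \cite{Loeper} showed that connectedness of
contact sets is governed by the curvature condition of Ma, Trudinger and Wang
\cite{MTW}; see \cite{KMT} for its role in the semi-discrete problem.  Our
sets $K(a,b)$ and $\Gamma_{e,\xi}$ below are versions of Loeper's maximum
principle and of the $c$-segments of that theory.  The theory itself does not
cover norms or \eqref{Huber}, whose Hessians degenerate, and it does not
concern straight segments.  The way quadratic forms appear below is
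reminiscent of the classical characterizations of ellipsoids by flat bisectors
and flat shadow boundaries, for which see \cite{MS}.  We have not found the
star-shapedness property of \eqref{Huber}, or a classification like (i), in
the literature.

The paper is laid out as follows.  In Chapter \ref{Theory} we state the
results, verify star-shapedness for the three families, and prove that
connected cells force convexity.  Chapter \ref{Connected} treats superlinear
costs.  Chapter \ref{Classify} completes the classification: star-shapedness
makes every $c$-segment a broken line with at most one corner, and this turns
out to be very restrictive.  Chapter \ref{Examples} gives examples.  Two
auxiliary facts on convex functions are proved in an Appendix.

\section{Theoretical Results}\label{Theory}
Throughout, $|\cdot|$ is the Euclidean norm and $t_+=\max(t,0)$.  A set $Z$ is
\emph{star-shaped} if it has a point $m$, called a \emph{center}, such that
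$[m,x]\subset Z$ for all $x\in Z$.  The following assumption is in force in
the whole paper.

\begin{ass}[Cost function]\label{Ass_Cost}
We have $n\ge2$ and $c(x,y)=h(x-y)$, where $h:\Rn\to\R$ is continuous and
satisfies
\begin{equation*}\begin{split}
\text{positivity:}\quad & h(0)=0\ ,\quad h(x)>0\ \text{ for } x\ne0\ ,\\
\text{coercivity:}\quad & h(x)\to\infty\ \text{ as } |x|\to\infty\ .
\end{split}\end{equation*}
\end{ass}

The costs of \cite[Assumption 2.3]{DO} are those for which $h$ is a norm.  We
have kept their positivity and shift invariance, and dropped symmetry,
homogeneity and the triangular inequality.

\begin{defn}[Proper Laguerre tessellation]\label{Def_Lag}
A \emph{domain} is a closed convex set $\Omega\subset\Rn$ with nonempty
interior; $\Omega=\Rn$ is allowed.  Given distinct target points
$y_1,\dots,y_N$ in the interior of $\Omega$, and $w\in\R^N$, the Laguerre
tessellation of $\Omega$ consists of the cells
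$$A(y_i)=\{x\in\Omega\ \ |\ \ h(x-y_i)-w_i\le h(x-y_j)-w_j\ \ \forall j\}\ .$$
It is \emph{proper} if each cell has a point that lies in no other cell.
\end{defn}

\begin{rems}\label{Rem_Proper}\hfill
\begin{itemize}
\item[(a)] Proper tessellations solve OT problems.  Let $\Omega$ be compact,
and let $\mu$ be a probability measure equivalent to Lebesgue measure on
$\Omega$.  Send each $x$ to the first target whose cell contains it.  Then
each target receives a positive mass $\nu_i$.  By duality, this map and the
weights $w$ are optimal for the transport of $\mu$ to
$\sum_i\nu_i\delta_{y_i}$.
\item[(b)] Suppose that every point of $A(y_j)$ lies in some other cell.
Deleting $y_j$ then changes neither $\min_i(h(x-y_i)-w_i)$ on $\Omega$ nor the
other cells.  Repeating this, we arrive at a proper tessellation.
\end{itemize}
\end{rems}

\begin{defn}[Properties \Star\ and \Conn]\label{Def_Star}
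The cost has property \Star\ if, for every $R>0$, there is a domain containing
a ball of radius $R$ whose proper tessellations have only star-shaped cells.
Property \Conn\ is defined in the same way, with connected cells.
\end{defn}

Clearly \Star\ implies \Conn.  Both are preserved when $h$ is composed with an
invertible linear map.  We will write
$$\Delta_vh(x)=h(x+v)-h(x)\ .$$
By shift invariance, the target of a given cell may be placed at the origin,
and its weight may be taken to be $0$.  If the other targets are the points
$-v_j$, with weights $w_j$, this cell is
\begin{equation}\label{Cell0}
A(0)=\{x\in\Omega\ \ |\ \ \Delta_{v_j}h(x)\ge w_j\ \ \forall j\}\ .
\end{equation}

\subsection{Star-Shapedness Results}\label{SubS_Star}

\begin{defn}[The three families]\label{Def_Types}
We say that $h$ is of
\begin{itemize}
\item \emph{type I} if it is convex and $h(tx)=th(x)$ for $t\ge0$, that is, a
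possibly asymmetric norm;
\item \emph{type II} if $h(x)=|Tx|^2$, with $T$ an invertible matrix;
\item \emph{type III} if $h(x)=|Tx|^2-((Tx)_1-\beta)_+^2$, with $T$ invertible
and $\beta>0$.
\end{itemize}
\end{defn}

In its first coordinate, a cost of type III is a one-sided version of Huber's
loss \cite{Huber}: quadratic up to $\beta$, and affine afterwards.

\begin{lem}[The three families have star-shaped cells]\label{Lem_Suff}
Every nonempty Laguerre cell is star-shaped in each of the following cases:
$h$ is of type I or II and $\Omega$ is any domain; $h$ is of type III and
either $\Omega=\Rn$ or $T\Omega$ is a box with edges parallel to the axes.
\end{lem}
\begin{proof}
We consider the cell \eqref{Cell0}.

\noindent\textit{Type I.}  This is the argument of \cite[Theorem 2.12]{DO},
which does not need symmetry.  For $0\le t\le1$ we have
$h(x+v)\le h(tx+v)+(1-t)h(x)$, that is, $\Delta_vh(tx)\ge\Delta_vh(x)$.  So
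the origin is a center.

\noindent\textit{Type II.}  Each $\Delta_vh$ is affine, so the cell is convex.

\noindent\textit{Type III.}  We may take $T=I$.  Write $x=(x_1,x')$ and
$h(x)=k(x_1)+|x'|^2$, where $k$ has derivative $2\min(x_1,\beta)$.  Then
$$\Delta_vh(x)=k(x_1+v_1)-k(x_1)+2v'\cdot x'+|v'|^2\ .$$
For $x_1\le\beta$, the derivative of $\Delta_vh$ in $x_1$ is
$2\min(v_1,\beta-x_1)$, which is nonincreasing.  So $\Delta_vh$ is concave
there, and $A(0)\cap\{x_1\le\beta\}$ is convex.  For $x_1\ge\beta$, the same
derivative is $2\min(x_1+v_1-\beta,0)$.  It is nonpositive, and it vanishes
for large $x_1$.  Since $0\in\Omega$, it follows that the sections
$$P_t=\{x'\ \ |\ \ (t,x')\in A(0)\}\ ,\qquad t\ge\beta\ ,$$
are convex polyhedra that decrease with $t$ and are eventually constant.  If
$P_\beta$ is empty, the cell is convex.

Otherwise, there is a smallest nonempty section.  Indeed, the sections are
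given by linear inequalities with fixed left-hand sides and with right-hand
sides continuous in $t$.  The right-hand sides for which such a system is
solvable form a polyhedral cone, so $\{t\ |\ P_t\ne\emptyset\}$ is closed.
Take $m'$ in the smallest nonempty section, and put $m=(\beta,m')\in A(0)$.
Let $x\in A(0)$.  If $x_1\le\beta$, then $[m,x]\subset A(0)$ by convexity.  If
$x_1>\beta$, then each $P_t$ with $\beta\le t\le x_1$ contains both $m'$ and
$x'$, and again $[m,x]\subset A(0)$.
\end{proof}

Our main result is that there are no other examples.

\begin{thm}[Classification]\label{Thm_Main}
Let the cost satisfy Assumption \ref{Ass_Cost}.  The following are equivalent:
\begin{itemize}
\item[(1)] every nonempty cell of every Laguerre tessellation of $\Rn$ is
star-shaped;
\item[(2)] the cost has property \Star;
\item[(3)] $h$ is of type I, II or III.
\end{itemize}
\end{thm}

Lemma \ref{Lem_Suff} gives (3)$\Rightarrow$(1), and (1)$\Rightarrow$(2) is
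trivial.  The implication (2)$\Rightarrow$(3) is proved in Chapter
\ref{Classify}.  It begins with the first part of the next result.

\begin{thm}[Connected cells]\label{Thm_Conn}
Let the cost satisfy Assumption \ref{Ass_Cost} and have property \Conn.  Then:
\begin{itemize}
\item[(1)] $h$ is convex;
\item[(2)] if $h(x)/|x|\to\infty$ as $|x|\to\infty$, then $h$ is of type II.
\end{itemize}
\end{thm}

\begin{cor}\label{Cor_Sym}
Let the cost satisfy Assumption \ref{Ass_Cost}.
\begin{itemize}
\item[(1)] If it is symmetric, then it has property \Star\ if and only if $h$
is a norm or a positive definite quadratic form.
\item[(2)] The proper tessellations of all compact domains have star-shaped
cells if and only if $h$ is of type I or II.
\end{itemize}
\end{cor}
\begin{proof}
By Lemma \ref{Lem_Suff} and Theorem \ref{Thm_Main}, it only remains to exclude
type III.  Such a function is not even, which gives (1).  For (2), see Example
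\ref{Exm_Thin}.
\end{proof}

\begin{rem}\label{Rem_Target}
Suppose that every nonempty cell in $\Rn$ has its own target as a center.  The
cell $\{z\ |\ \Delta_vh(z)\ge\Delta_vh(x)\}$ contains $x$, so
$\Delta_vh(tx)\ge\Delta_vh(x)$ for $0\le t\le1$.  Taking $t=0$ gives the
triangular inequality.  Taking $v=-tx$ then gives $h(x)=h(tx)+h((1-t)x)$, so
$h$ is of type I.  The difficulty in Theorem \ref{Thm_Main} is that the
centers are unknown.
\end{rem}

\subsection{Limits of Cells}\label{SubS_Limit}
We use \Star\ and \Conn\ only through the next lemma, which allows infinitely
many targets.

\begin{lem}[Bounded limits of cells]\label{Lem_Limit}
Let $\psi:\Rn\to\R$, and suppose that
$$Z=\{x\in\Rn\ \ |\ \ \Delta_vh(x)\ge\psi(v)\ \ \forall v\in\Rn\}$$
is nonempty and bounded.  Then $Z$ is connected under \Conn, and star-shaped
under \Star.
\end{lem}
\begin{proof}
Let $B$ be a closed ball centered at the origin, with $Z$ in its interior.
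The complement of $Z$ is the union of the open sets $\{\Delta_vh<\psi(v)\}$,
and the one with $v=0$ is empty because $Z\ne\emptyset$.  Countably many of
them have the same union, say those given by the nonzero vectors
$v_1,v_2,\dots$.  The compact sets
$$Z_k=\{x\in B\ \ |\ \ \Delta_{v_j}h(x)\ge\psi(v_j)-1/k\ ,\ \ j=1,\dots,k\}$$
decrease to $Z$.  So $Z_k\cap\partial B=\emptyset$ for large $k$.

Fix such a $k$.  After a translation, Definition \ref{Def_Star} gives a domain
whose interior contains $B$ and $-v_1,\dots,-v_k$.  Form the cell
\eqref{Cell0} with $w_j=\psi(v_j)-1/k$, ignoring repeated targets.  The points
of $Z$ lie in no other cell.  By Remark \ref{Rem_Proper}(b), $A(0)$ is then a
cell of a proper tessellation, so it is connected, respectively star-shaped.
It meets $B$ and misses $\partial B$, and hence $A(0)=Z_k$.

A decreasing intersection of compact connected sets is connected.  If $m_k$ is
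a center of $Z_k$, then any cluster point of the $m_k$ is a center of $Z$.
\end{proof}

For $a,b\in\Rn$, we define
\begin{equation}\label{Kab}
K(a,b)=\{x\in\Rn\ \ |\ \ \Delta_vh(x)\ge\min(\Delta_vh(a),\Delta_vh(b))\ \
\forall v\in\Rn\}\ .
\end{equation}
This set contains $a$ and $b$.  Taking $v=-x$ shows that
$h(x)\le\max(h(a),h(b))$ on it, so it is bounded.  Thus $K(a,b)$ is connected
under \Conn, and star-shaped under \Star.

\subsection{Convexity Results}\label{SubS_Convex}
We need the Shapley--Folkman lemma \cite{Starr}: if $W_1,\dots,W_k\subset\Rn$,
then every point of $\conv(W_1+\dots+W_k)$ can be written as $\sum_jb_j$,
where $b_j\in\conv W_j$ for all $j$, and $b_j\in W_j$ for all but at most $n$
indices.

\begin{proof}[Proof of Theorem \ref{Thm_Conn}(1)]
Let $S_t=\{h\le t\}$.  These sets are compact and $S_0=\{0\}$, so
$\diam S_t\to0$ as $t\to0$.  Fix $\delta>0$ and put
$$W_j=\{b\in\Rn\ \ |\ \ \Delta_bh(z)\le\delta\ \ \forall z\in S_{j\delta}\}\ ,
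\qquad j=0,1,2,\dots$$
Then $0\in W_{j+1}\subset W_j\subset W_0=S_\delta$.  We claim that
\begin{equation}\label{Minkowski}
S_{(j+1)\delta}=S_{j\delta}+W_j\ .
\end{equation}
The inclusion $\supset$ is clear, and so is the case $j=0$.  Let $j\ge1$ and
$a\in S_{(j+1)\delta}\setminus S_{j\delta}$.  The connected set $K(a,0)$ has a
point $x$ with $h(x)=j\delta$.  Let $z\in S_{j\delta}$, $z\ne x$, and put
$v=z-x$.  Then
$$\Delta_vh(x)=h(z)-h(x)\le0<h(v)=\Delta_vh(0)\ .$$
By \eqref{Kab}, we must therefore have $\Delta_vh(x)\ge\Delta_vh(a)$.
Rearranged, this reads
$$\Delta_{a-x}h(z)\le h(a)-h(x)\le\delta\ ,$$
which also holds for $z=x$.  Hence $a-x\in W_j$, and \eqref{Minkowski}
follows.

By \eqref{Minkowski}, $S_{k\delta}=W_0+\dots+W_{k-1}$.  Apply the
Shapley--Folkman lemma, and replace the exceptional summands by $0$.  We find
that each point of $\conv S_{k\delta}$ is within $n\diam S_\delta$ of
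$S_{k\delta}$.  Taking $\delta=t/k$ and $k\to\infty$ shows that $S_t$ is
convex for every $t$.

Finally, fix a vector $e$ and let $\sigma(t)=\max_{x\in S_t}e\cdot x$.  By
\eqref{Minkowski},
$$\sigma((j+1)\delta)-\sigma(j\delta)=\max_{b\in W_j}e\cdot b\ ,$$
which is nonincreasing in $j$.  As $\delta$ is arbitrary,
$\sigma(t)+\sigma(t')\le2\sigma(\frac{t+t'}2)$ for all rational $t,t'\ge0$.
Since $e$ is arbitrary and the sublevel sets are compact and convex, we get
$\frac12(S_t+S_{t'})\subset S_{(t+t')/2}$.  Letting $t\downarrow h(x)$ and
$t'\downarrow h(x')$ shows that $h$ is midpoint convex.  Being continuous, it
is convex.
\end{proof}

\section{Connected Cells: what cost function?}\label{Connected}
In this Chapter and the next one, the cost has property \Conn, so $h$ is
convex.  Let
$$u(\zeta)=\sup_{x}\,(\zeta\cdot x-h(x))\ ,\qquad
C=\text{interior of }\{u<\infty\}\ .$$
We use the following standard facts \cite{Rockafellar}.  The conditions
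$x\in\partial u(\zeta)$ and $\zeta\in\partial h(x)$ both say that $x$
minimizes $h(x)-\zeta\cdot x$.  The function $u$ is differentiable almost
everywhere in $C$, and $\partial u$ is bounded on compact subsets of $C$.  A
coercive convex function grows at least linearly, so $0\in C$, and by
positivity $u(0)=0$ and $\partial u(0)=\{0\}$.  Finally,
\begin{equation}\label{Biconj}
h(x)=\sup_{\zeta\in C}\,(\zeta\cdot x-u(\zeta))\ .
\end{equation}

\subsection{Minimizers on Parallel Hyperplanes}\label{SubS_Gamma}
For a unit vector $e$, $\xi\in C$ and $s\in\R$, let $\Gamma_{e,\xi}(s)$ be the
set of minimizers of $h(x)-\xi\cdot x$ on the hyperplane $\{e\cdot x=s\}$.
Let $\Gamma_{e,\xi}$ be the union of these sets over $s$.

\begin{lem}\label{Lem_Gamma}
The following hold.
\begin{itemize}
\item[(a)] The sets $\Gamma_{e,\xi}(s)$ are nonempty.  They are uniformly
bounded for $|e|=1$, $\xi$ in a compact subset of $C$, and $s$ in a bounded
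interval.
\item[(b)] $x\in\Gamma_{e,\xi}$ if and only if $\partial h(x)$ meets the line
$\xi+\R e$.  If $u$ is differentiable at a point $\zeta\in C$ of this line,
and $x=\nabla u(\zeta)$, then $\Gamma_{e,\xi}(e\cdot x)=\{x\}$.
\item[(c)] If $a,b\in\Gamma_{e,\xi}$, then $K(a,b)\subset\Gamma_{e,\xi}$.
\item[(d)] For each $e$, almost every $\xi\in C$ is \emph{regular}, meaning
that $\Gamma_{e,\xi}(s)$ is a single point for every rational $s$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Let $P\subset C$ be compact.  For some $\epsilon>0$ and $M$, we have
$u\le M$ on the closed $\epsilon$-neighborhood of $P$.  Hence
$h(x)-\xi\cdot x\ge\epsilon|x|-M$ for $\xi\in P$.  So minimizers exist, and
comparison with the point $se$ bounds them.

(b) The first statement is the Lagrange multiplier rule.  For the second, any
point of $\Gamma_{e,\xi}(e\cdot x)$ gives the function
$z\mapsto h(z)-\zeta\cdot z$ the same value as $x$ does.  So it lies in
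$\partial u(\zeta)=\{x\}$.

(c) We have $x\in\Gamma_{e,\xi}$ if and only if $\Delta_vh(x)\ge\xi\cdot v$
for all $v\perp e$.  Now use \eqref{Kab}.

(d) The function $\xi\mapsto\sup_{e\cdot x=s}(\xi\cdot x-h(x))$ is finite and
convex on $C$, so it is differentiable almost everywhere.  Every point of
$\Gamma_{e,\xi}(s)$ is one of its subgradients at $\xi$.
\end{proof}

\subsection{Superlinear Costs}\label{SubS_Super}

\begin{proof}[Proof of Theorem \ref{Thm_Conn}(2)]
Since $h$ is superlinear, $C=\Rn$.

\noindent\textit{Step 1: parallel sections of $h$ are translates of each
other.}  Fix $e$ and a regular $\xi$, and write $\Gamma_{e,\xi}(s)=\{X(s)\}$
for rational $s$.  Let $s_1<s<s_2$ be rational.  The connected set
$K(X(s_1),X(s_2))$ lies in $\Gamma_{e,\xi}$ and meets $\{e\cdot x=s\}$, so it
contains $X(s)$.  That is,
\begin{equation}\label{MaxPrinc}
\Delta_vh(X(s))\ge\min\big(\Delta_vh(X(s_1)),\Delta_vh(X(s_2))\big)\qquad
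\forall v\ .
\end{equation}
By Lemma \ref{Lem_Gamma}(b), $h$ has a subgradient $\xi+t(s)e$ at $X(s)$.
Then $s$ is a subgradient at $t(s)$ of the finite convex function
$t\mapsto u(\xi+te)$, and so $t(s)\to\pm\infty$ as $s\to\pm\infty$.

If $v\cdot e>0$, then $\Delta_vh(X(s_2))\ge(\xi+t(s_2)e)\cdot v\to\infty$ as
$s_2\to\infty$.  So \eqref{MaxPrinc} shows that $\Delta_vh(X(s))$ is
nondecreasing in $s$.  If $v\cdot e<0$, letting $s_1\to-\infty$ shows that it
is nonincreasing.  By continuity in $v$, it is constant when $v\perp e$.  In
other words, $\Delta_{X(s)-X(0)}h$ is constant on $e^\perp$.  By Lemma
\ref{Lem_Gamma}(a) we can pass to cluster points, and obtain for every real
$s$ a vector $Y_e(s)$ with $e\cdot Y_e(s)=s$ and
\begin{equation}\label{OrthAdd}
h(Y_e(s)+v)=h(Y_e(s))+h(v)\qquad\forall v\perp e\ .
\end{equation}
By positivity, $Y_e(s)$ is the unique minimizer of $h$ on $\{e\cdot x=s\}$.
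Also, by \eqref{OrthAdd},
\begin{equation}\label{ConstOnPlane}
\Delta_{Y_e(s')-Y_e(s)}h\ \text{ is constant on }\{e\cdot x=s\}\ .
\end{equation}

\noindent\textit{Step 2: for $\tau\ne0$, all hyperplanes on which
$\Delta_\tau h$ is constant are parallel.}  Hyperplanes carrying different
constants are disjoint, hence parallel.  So it is enough to find such
hyperplanes with arbitrarily large constants.  Take a point $\zeta$ of
differentiability of $u$ with $\zeta\cdot\tau$ large.  Put $a=\nabla u(\zeta)$
and take $\zeta'\in\partial h(a+\tau)$.  Then $\zeta'\ne\zeta$, because
$\partial u(\zeta)=\{a\}$.  Let $e$ be the direction of $\zeta'-\zeta$, and
let $s=e\cdot a$ and $s'=e\cdot(a+\tau)$.  By \eqref{ConstOnPlane},
translation by $Y_e(s')-Y_e(s)$ maps $\Gamma_{e,\zeta}(s)$ onto
$\Gamma_{e,\zeta}(s')$.  By Lemma \ref{Lem_Gamma}(b), the first set is $\{a\}$
and the second contains $a+\tau$.  Hence $Y_e(s')-Y_e(s)=\tau$.  So
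$\Delta_\tau h$ is constant on $\{e\cdot x=s\}$, with value
$\Delta_\tau h(a)\ge\zeta\cdot\tau$.

\noindent\textit{Step 3: conclusion.}  For $\tau\ne0$, the subgradients of $h$
at $\tau$ are nonzero.  Let $e_\tau$ be the direction of one of them.  Then
$\tau$ minimizes $h$ on $\tau+e_\tau^\perp$, so
$\tau=Y_{e_\tau}(e_\tau\cdot\tau)$, and $\Delta_\tau h$ is constant on
$e_\tau^\perp$.  Apply this to $\tau=Y_e(s')-Y_e(s)$, with $s'\ne s$.  By
\eqref{ConstOnPlane} and Step 2 we get $e_\tau=\pm e$, and so
$\tau=Y_e(s'-s)$.  Thus each $Y_e$ is additive.  It is locally bounded, so it
is linear.  Now \eqref{OrthAdd} gives, for every $\tau\ne0$,
$$h(s\tau+v)=h(s\tau)+h(v)\qquad\forall s\in\R\ ,\ \forall v\perp e_\tau\ .$$
Hence $\partial_\omega\partial_\tau h=0$ in $\Rn$, in the sense of
distributions, for all $\omega\perp e_\tau$.  By Claim \ref{Claim_Quad},
applied on balls centered at the origin, $h$ is a polynomial of degree at most
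$2$.  By positivity, it is of type II.
\end{proof}

\begin{rem}
Identity \eqref{OrthAdd} is a form of orthogonal additivity.  In normed
spaces, identities of this kind are known to single out inner products
\cite{Sundaresan}.
\end{rem}

\section{Star-Shaped Cells: proof of the classification}\label{Classify}
In this Chapter the cost has property \Star.  We keep the notation of Chapter
\ref{Connected}.

\subsection{Broken Lines}\label{SubS_Broken}
A function $\phi$ on an interval is \emph{quasi-concave} if
$\phi(s)\ge\min(\phi(s_1),\phi(s_2))$ whenever $s_1<s<s_2$.

\begin{defn}[Broken line]\label{Def_Broken}
A \emph{broken line} for $(e,\xi)$ is a continuous map $X:\R\to\Rn$ such that
\begin{itemize}
\item $X(s)\in\Gamma_{e,\xi}(s)$ for all $s$;
\item $X$ is affine on $(-\infty,s_*]$ and on $[s_*,\infty)$, for some $s_*$;
\item $s\mapsto\Delta_vh(X(s))$ is quasi-concave for every $v$.
\end{itemize}
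If the two velocities differ, we call $X(s_*)$ a \emph{corner}.
\end{defn}

\begin{lem}[Existence and slope of broken lines]\label{Lem_Broken}
For every compact $P\subset C$ and every $r>0$, there is $\Lambda>0$ such that
all broken lines with $\xi\in P$ are $\Lambda$-Lipschitz on $[-r,r]$.
Moreover, a broken line exists for every unit vector $e$ and every $\xi\in C$.
\end{lem}
\begin{proof}
A half-line that meets $[-r,r]$ contains $[r,r+1]$ or $[-r-1,-r]$.  So each
velocity of $X$ on $[-r,r]$ equals $X(r+1)-X(r)$ or $X(-r)-X(-r-1)$.  These
vectors are uniformly bounded, by Lemma \ref{Lem_Gamma}(a).

For existence, first let $\xi$ be regular, and write
$\Gamma_{e,\xi}(s)=\{X(s)\}$ for rational $s$.  Take rationals $s_1<s_2$, and
put $a=X(s_1)$ and $b=X(s_2)$.  If $m$ is a center of $K(a,b)$, then
$$[a,m]\cup[m,b]\subset K(a,b)\subset\Gamma_{e,\xi}\ .$$
If $e\cdot m\ge s_2$, then $[a,m]$ meets $\{e\cdot x=s_2\}$, necessarily at
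$b$, and so $[a,b]\subset K(a,b)$.  The same conclusion holds if
$e\cdot m\le s_1$.  Thus, in all cases, $K(a,b)$ contains a polygonal arc from
$a$ to $b$ that has at most one corner and is parametrized by
$s=e\cdot x\in[s_1,s_2]$.  This arc agrees with $X$ at rational $s$.
Therefore the arcs obtained for different $s_1,s_2$ agree on their common
intervals.  Together they extend $X$ to a continuous map on $\R$ with at most
one corner.  By \eqref{Kab}, the inequality defining quasi-concavity holds for
rational $s_1,s_2$, and by continuity it holds for all $s_1,s_2$.

For a general $\xi$, take regular points $\xi_k\to\xi$.  Their broken lines
are bounded and Lipschitz on compact intervals, uniformly in $k$.  Along a
subsequence they converge locally uniformly, and the values $s_*$ converge in
$[-\infty,\infty]$.  The three properties of Definition \ref{Def_Broken} pass
to the limit.
\end{proof}

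The bound on the slope is where it matters that there is only one corner.  It
gives the following dichotomy.

\begin{lem}[Dichotomy]\label{Lem_Dich}
The function $u$ is $\cont^1$ on $C$.  Either $h$ is of type I, or $\nabla u$
is injective on $C$.
\end{lem}
\begin{proof}
Let $P\subset C$ be compact, and let $r$ bound $\partial u$ on $P$.  Let
$\zeta\ne\zeta'$ be points of $P$ where $u$ is differentiable, with gradients
$x$ and $x'$.  Put $e=(\zeta'-\zeta)/|\zeta'-\zeta|$, and let $X$ be a broken
line for $(e,\zeta)$.  By Lemma \ref{Lem_Gamma}(b), $x=X(e\cdot x)$ and
$x'=X(e\cdot x')$.  By convexity, $e\cdot(x'-x)\ge0$.  So Lemma
\ref{Lem_Broken} gives $|x'-x|\le\Lambda\,e\cdot(x'-x)$, that is,
\begin{equation}\label{DeltaMon}
|\nabla u(\zeta')-\nabla u(\zeta)|\,|\zeta'-\zeta|\ \le\
\Lambda\,(\nabla u(\zeta')-\nabla u(\zeta))\cdot(\zeta'-\zeta)\ .
\end{equation}
By Claim \ref{Claim_Mon}, $u$ is $\cont^1$, and $\nabla u$ is constant or
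injective.  If it is constant, then $u=0$ on $C$, since $u(0)=0$ and
$\nabla u(0)=0$.  By \eqref{Biconj}, $h(x)=\sup_{\zeta\in C}\zeta\cdot x$ is
then of type I.
\end{proof}

\subsection{The Injective Case}\label{SubS_Inj}
For the rest of this Chapter, suppose that $F=\nabla u$ is injective.  By
invariance of domain, $F$ is a homeomorphism of $C$ onto a connected open set
$O$, which contains the origin.  For $x\in O$, the convex set $\partial h(x)$
meets the open set $C$ in exactly one point, so it is a single point.  Thus
$h$ is $\cont^1$ on $O$, with $\nabla h=F^{-1}$.  Moreover,
\begin{equation}\label{Strict}
(\nabla h(x')-\nabla h(x))\cdot(x'-x)>0\qquad\text{for distinct }x,x'\in O\ .
\end{equation}
Indeed, otherwise $h$ would be affine on $[x,x']$, and the two gradients would
be equal.

Let $\ell=\xi+\R e$, with $\xi\in C$, and let $X$ be a broken line for
$(e,\xi)$.  By Lemma \ref{Lem_Gamma}(b), $F(\zeta)=X(e\cdot F(\zeta))$ on
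$\ell\cap C$.  By \eqref{Strict}, $e\cdot F$ is strictly increasing along
$\ell\cap C$.  Hence:
\begin{equation}\label{Arc}
\begin{array}{c}
F(\ell\cap C)\text{ is a polygonal arc with at most one corner,}\\
\text{and every }\Delta_vh\text{ is quasi-concave along it.}
\end{array}
\end{equation}
We call a straight segment \emph{good} if it is the image under $F$ of a
segment in $C$.  By \eqref{Arc}, every $\Delta_vh$ is quasi-concave on a good
segment.

\begin{lem}[Open families of good segments]\label{Lem_Local}
Let $p\in O$ and $\tau_0\ne0$.  Suppose that $[x-\tau,x+\tau]$ is good for all
$(x,\tau)$ near $(p,\tau_0)$.  Then $h$ is a quadratic polynomial near $p$,
with positive definite Hessian.
\end{lem}
\begin{proof}
Fix $\tau$ near $\tau_0$, and put $g(x)=h(x+\tau)-h(x-\tau)$.  Near $p$, this
function is $\cont^1$, and $\partial_\tau g>0$ by \eqref{Strict}.  So there is
a small open cylinder $W\subset O$ around $p$, with axis parallel to $\tau$,
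in which $\Sigma=\{z\in W\ |\ g(z)=g(p)\}$ is a $\cont^1$ graph over the base.

For $z\in\Sigma$, consider
$$\phi(s)=h(z+s\tau)-h(p+s\tau)\ ,\qquad -1\le s\le1\ .$$
We have $\phi(s)=\Delta_{z-p}h(p+s\tau)$ and $-\phi(s)=\Delta_{p-z}h(z+s\tau)$.
Both segments are good, so both $\phi$ and $-\phi$ are quasi-concave.  Since
$\phi(1)-\phi(-1)=g(z)-g(p)=0$, the function $\phi$ is constant:
\begin{equation}\label{Split}
h(z+s\tau)=h(p+s\tau)+h(z)-h(p)\ ,\qquad z\in\Sigma\ ,\ |s|\le1\ .
\end{equation}
In particular, $\partial_\tau h=\partial_\tau h(p)$ on $\Sigma$.  By
\eqref{Strict}, $\partial_\tau h$ is strictly increasing in the direction
$\tau$.  So $\Sigma$ is exactly the level set of $\partial_\tau h$ through $p$
in $W$.

Next, we show that $\Sigma$ is flat near $p$.  Let $P\subset C$ be a small
closed $(n-1)$-dimensional disc, centered at $\nabla h(p)$ and orthogonal to
$\tau$.  Then $F(P)$ is a compact neighborhood of $p$ in $\Sigma$.  Moreover,
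with $\psi(v)=\min_{\zeta\in P}\zeta\cdot v$,
$$F(P)=\{x\in\Rn\ \ |\ \ \Delta_vh(x)\ge\psi(v)\ \ \forall v\}\ .$$
The inclusion $\subset$ is the subgradient inequality.  Conversely, suppose
that the convex function $v\mapsto\Delta_vh(x)$ lies above the concave
function $\psi$.  Both vanish at $0$, so some linear function $\zeta\cdot v$
lies between them.  Then $\zeta\in P$ and $\zeta\in\partial h(x)$, so
$x=F(\zeta)$.  By Lemma \ref{Lem_Limit}, $F(P)$ has a center $m$.  A segment
that starts at $m$ and stays in $\Sigma$ lies in the tangent hyperplane of
$\Sigma$ at $m$.  So all of $F(P)$ lies in that hyperplane.

Thus, near $p$, $\Sigma$ coincides with $p+H_\tau$, where $H_\tau$ is a linear
hyperplane not containing $\tau$.  By \eqref{Split},
$\partial_\omega\partial_\tau h=0$ near $p$, in the sense of distributions,
for all $\omega\in H_\tau$.  We do this for $n+1$ vectors $\tau$ near
$\tau_0$, any $n$ of which are linearly independent.  By Claim
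\ref{Claim_Quad}, $h$ is a quadratic polynomial near $p$.  Its Hessian is
positive definite by \eqref{Strict}.
\end{proof}

\begin{lem}[No corners in $O$]\label{Lem_NoCorner}
None of the arcs $F(\ell\cap C)$ has a corner, and $h$ coincides on $O$ with a
positive definite quadratic form.
\end{lem}
\begin{proof}
By contradiction, let $F(\ell\cap C)$ have a corner at $F(\zeta_*)$, where
$\zeta_*\in\ell\cap C$ and $\ell$ has direction $e$.  We first check that
Lemma \ref{Lem_Local} applies at every other point $p$ of the arc.  Choose
$\tau_0\ne0$ so that $[p-\tau_0,p+\tau_0]=F(J)$, where $J\subset\ell\cap C$ is
a segment not containing $\zeta_*$.  Choose $\epsilon>0$ so that
$[\zeta_*-\epsilon e,\zeta_*+\epsilon e]$ lies in $C$ and misses $J$.  The
images of $\zeta_*$ and $\zeta_*\pm\epsilon e$ are not collinear.  For
$(x,\tau)$ near $(p,\tau_0)$, the line $\ell'$ through $\nabla h(x-\tau)$ and
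$\nabla h(x+\tau)$ is close to $\ell$.  So it has three points, close to
$\zeta_*$ and $\zeta_*\pm\epsilon e$, whose images are not collinear.  The
only corner of $F(\ell'\cap C)$ must occur between the outer two.  Therefore
the image of $[\nabla h(x-\tau),\nabla h(x+\tau)]$ is straight, and
$[x-\tau,x+\tau]$ is good.

Now take points $p_-$ and $p_+$ of the arc, on opposite sides of the corner.
Near them, $h$ is quadratic, with positive definite Hessians $Q_-$ and $Q_+$.
As $\nabla h$ is affine there, all short segments near $p_\pm$ are good.  Let
$x$ be near $p_-$, let $z$ be near $p_+$, and let
$\tau\perp\nabla h(z)-\nabla h(x)$.  For small $s$,
$$\Delta_{z-x}h(x+s\tau)=h(z)-h(x)+\frac{s^2}2\,\tau^T(Q_+-Q_-)\tau\ .$$
This is quasi-concave in $s$, so $\tau^T(Q_+-Q_-)\tau\le0$.  Exchanging $x$
and $z$ gives equality.  The vectors $\nabla h(z)-\nabla h(x)$ fill a
neighborhood of a nonzero vector.  Since $n\ge2$, the vectors $\tau$
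orthogonal to one of them form a set with nonempty interior.  Hence
$Q_+=Q_-$.  But the two sides of the arc have directions $Q_-^{-1}e$ and
$Q_+^{-1}e$, so there is no corner.  This is the desired contradiction.

It follows that every segment with endpoints in $O$ is good, and Lemma
\ref{Lem_Local} applies at every point of $O$.  As $O$ is connected, $h$ is a
single quadratic polynomial on $O$.  It vanishes at the origin together with
its gradient, and its Hessian is positive definite.
\end{proof}

\subsection{Corners on the Boundary}\label{SubS_End}
It remains to find the possible sets $C$.

\begin{proof}[Proof of Theorem \ref{Thm_Main}, (2)$\Rightarrow$(3)]
Suppose that $h$ is not of type I.  By Lemmas \ref{Lem_Dich} and
\ref{Lem_NoCorner}, after a linear change of variables we have
$h(x)=\frac12|x|^2$ on $O$.  Then $F$ is the identity, $O=C$, and
$u(\zeta)=\frac12|\zeta|^2$ on $C$.  By \eqref{Biconj},
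\begin{equation}\label{GenHuber}
h(x)=\tfrac12|x|^2-\tfrac12\dist(x,C)^2\ ,\qquad x\in\Rn\ ,
\end{equation}
and $\nabla h(x)$ is the point of $\overline C$ nearest to $x$.  If $C=\Rn$,
then $h$ is of type II.  If $C$ is a half-space, then $h$ is of type III,
because $0\in C$.

Suppose that $C$ is neither.  Then $\overline C$ has supporting half-spaces
with two distinct outer unit normals $n_1$ and $n_2$.  Every unit vector $e$
close to the direction of $n_1-n_2$ satisfies $e\cdot n_1>0>e\cdot n_2$.  So
the lines of direction $e$ meet $\overline C$ in bounded sets.  The set
$\overline C$ has at most countably many faces of dimension $n-1$, and we
choose such an $e$ that is normal to none of them.  Then the points of
$\overline C$ at which $e$ or $-e$ is an outer normal form two convex sets,
each empty or of dimension at most $n-2$.  Hence some line $\ell=\xi+\R e$,
with $\xi\in C$, misses both sets.

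Write $\ell\cap\overline C=[\zeta_-,\zeta_+]$, where
$e\cdot\zeta_-<e\cdot\zeta_+$.  Since $F$ is the identity, a broken line for
$(e,\xi)$ contains this chord.  It has at most one corner, so it continues
straight past one of the two ends.  Say that $\zeta_++te\in\Gamma_{e,\xi}$ for
$t>0$; the other case is symmetric.  By Lemma \ref{Lem_Gamma}(b), the point of
$\overline C$ nearest to $\zeta_++te$ lies on $\ell$, so it is $\zeta_+$.
This says that $e$ is an outer normal at $\zeta_+$, against the choice of
$\ell$.
\end{proof}

\section{Examples}\label{Examples}
Here we illustrate the role played by the domain.

\begin{exm}[Type III on a slanted domain]\label{Exm_Thin}
Let $h$ be given by \eqref{Huber}; the general cost of type III reduces to
this one by a linear map.  Let $a=(2\beta,\beta,0,\dots,0)$, and let $\Omega$
consist of the points within distance $\beta/10$ of $[0,a]$.  Put
$v=\epsilon(-1,1,0,\dots,0)$.  As $\epsilon\downarrow0$,
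$$\epsilon^{-1}\Delta_vh(x)\to2\big(x_2-\min(x_1,\beta)\big)\ ,$$
uniformly on $\Omega$.  The limit vanishes at $0$ and at $a$.  It is less than
$-3\beta/4$ on $\Omega\cap\{x_1=\beta\}$, where $x_2<5\beta/8$.  Take the
targets $0$ and $-v$, with weights $0$ and $-\epsilon\beta/2$.  For small
$\epsilon$, the tessellation is proper, and $A(0)$ contains $0$ and $a$ but
misses $\{x_1=\beta\}$.  So this cell is disconnected.
\end{exm}

\begin{exm}[Homogeneous costs on a fixed domain]\label{Exm_Powers}
Suppose that $h(tx)=t^qh(x)$ for $t>0$, where $q>0$.  Dilations then take
proper tessellations to proper tessellations.  So, if all proper tessellations
of one domain have connected cells, the cost has property \Conn.  By Theorem
\ref{Thm_Conn}, $h$ is convex, and hence $q\ge1$.  It is of type I if $q=1$,
and of type II if $q>1$.

In particular, let $c(x,y)=\|x-y\|_p^q$, with $1\le p\le\infty$ and $q>0$.
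Unless $q=1$ or $p=q=2$, there is a semi-discrete OT problem on the unit cube,
with uniform source density, that has a disconnected cell.  Thus the
description of cells in polar coordinates used in \cite{DO} does not extend to
any other power of a $p$-norm.
\end{exm}

\begin{exm}[One domain is not enough in general]\label{Exm_Fixed}
Let $h(x)=|x|^2-(|x_1|-\frac12)_+^2$ and $\Omega=[0,1]^n$.  This symmetric cost
is neither a norm nor a quadratic form, even on $\Omega-\Omega$.
Nevertheless, all nonempty cells in $\Omega$ are star-shaped.  By reflection,
it is enough to consider a target whose first coordinate is at most $\frac12$.
After moving it to the origin, the cube lies in $\{x_1\ge-\frac12\}$.  Each
$\Delta_vh$ is affine in $x'$, concave for $|x_1|\le\frac12$, and
nonincreasing in $x_1$ for $x_1\ge\frac12$.  So the proof of Lemma
\ref{Lem_Suff} applies with $\beta=\frac12$.  For costs that are not
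homogeneous, the large domains of Definition \ref{Def_Star} therefore cannot
be replaced by a single bounded one.
\end{exm}

\section{Conclusions}\label{Closing}
In this work, we classified the continuous, positive, coercive, shift
invariant costs on $\Rn$, $n\ge2$, whose Laguerre cells are star-shaped in
$\Rn$ or on arbitrarily large domains.  Within this class, the star-shapedness
theorem of Dieci and Omarov extends to asymmetric norms, to quadratic forms,
and to the one-sided costs of type III, and no further.  For superlinear costs
in the class, even connectedness of the cells leaves only the quadratic forms.

Some questions remain open.  Our negative results come from a compactness
argument, and they give no bound on the number of targets needed for a
counterexample.  We have not classified the costs that work on one given
bounded domain, and Example \ref{Exm_Fixed} shows that this list is longer.
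Without shift invariance there are further examples, such as the Funk metric
\cite{AGMS}, and we do not know the full list in that setting.

\section*{Appendix}
\renewcommand{\thethm}{A.\arabic{thm}}
\setcounter{thm}{0}

\begin{claim}\label{Claim_Quad}
Let $f$ be convex on an open ball $B\subset\Rn$ with center $p$, where
$n\ge2$, and suppose that $f$ is not affine on any segment with midpoint $p$.
Let $\tau_1,\dots,\tau_{n+1}$ be vectors, any $n$ of which are linearly
independent, and let $H_1,\dots,H_{n+1}$ be linear hyperplanes.  If
$\partial_\omega\partial_{\tau_i}f=0$ in $B$, in the sense of distributions,
for all $i$ and all $\omega\in H_i$, then $f$ is a polynomial of degree at
most $2$.
\end{claim}
\begin{proof}
Let $f_\epsilon$ be the convolution of $f$ with a standard mollifier that is
positive on the open ball of radius $\epsilon$ and zero outside it.  On a
slightly smaller ball than $B$, the function $f_\epsilon$ is smooth and
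$D^2f_\epsilon\,\tau_i\perp H_i$ for all $i$.

The matrix $Q=D^2f_\epsilon(p)$ is positive definite.  Indeed, if $v\ne0$ and
$v^TQv=0$, then the nonnegative measure $\partial_v^2f$ vanishes near $p$.  By
continuity, $f$ is then affine near $p$ on the line $p+\R v$, which we have
excluded.

For any $x$, the vectors $D^2f_\epsilon(x)\tau_i$ and $Q\tau_i\ne0$ are both
normal to $H_i$.  So every $\tau_i$ is an eigenvector of
$Q^{-1}D^2f_\epsilon(x)$.  Now $\tau_{n+1}$ is a combination of
$\tau_1,\dots,\tau_n$ with nonzero coefficients, so the eigenvalues are all
equal.  Thus $D^2f_\epsilon(x)=\lambda(x)Q$.  Symmetry of the third
derivatives gives $\partial_k\lambda\,Q_{ij}=\partial_i\lambda\,Q_{kj}$ for
all $i,j,k$.  Distinct rows of $Q$ are linearly independent and $n\ge2$, so
$\nabla\lambda=0$.  Hence $f_\epsilon$ is a polynomial of degree at most $2$,
and so is the locally uniform limit $f$.
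\end{proof}

Maps that satisfy \eqref{DeltaMon} are called $\delta$-monotone, with
$\delta=1/\Lambda$.  Kovalev \cite{Kovalev} proved that in dimension at least
two they are constant or quasiconformal.  The next claim is a weak form of his
theorem.  We include a direct proof, since at first our map is only defined
almost everywhere.

\begin{claim}\label{Claim_Mon}
Let $u$ be a finite convex function on an open convex set $C\subset\Rn$,
$n\ge2$.  Suppose that for each compact $P\subset C$ there is $\Lambda>0$ such
that \eqref{DeltaMon} holds for all points of differentiability
$\zeta,\zeta'\in P$.  Then $u$ is $\cont^1$, and $\nabla u$ is either constant
or injective.
\end{claim}
\begin{proof}
Fix $\zeta\in C$, let $G=\partial u(\zeta)$, and take $\Lambda$ for a closed
ball around $\zeta$.  For a dense set of unit vectors $\theta$, the function
$x\mapsto\theta\cdot x$ has a unique maximizer $g(\theta)$ on $G$.  For such a
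$\theta$, let $\zeta_k\to\zeta$ be points of differentiability with
$(\zeta_k-\zeta)/|\zeta_k-\zeta|\to\theta$.  Any cluster point of
$\nabla u(\zeta_k)$ lies in $G$, and by monotonicity of $\partial u$ it
maximizes $\theta\cdot x$ there.  So $\nabla u(\zeta_k)\to g(\theta)$.

In \eqref{DeltaMon}, first let one point tend to $\zeta$ in this way along a
direction $\theta'$, and then let the other tend to $\zeta$ along $\theta$.
With $d=g(\theta)-g(\theta')$, we obtain $|d|\le\Lambda\,\theta\cdot d$.  Also
$\theta'\cdot d\le0$, and therefore $|d|\le\Lambda|\theta-\theta'|\,|d|$.  So
$g(\theta)=g(\theta')$ whenever $|\theta-\theta'|<1/\Lambda$.  The unit sphere
is connected, so $g$ is constant and $G$ is a single point.  Thus $u$ is
differentiable everywhere and, being convex, it is $\cont^1$.

Suppose now that a set $E=\{\zeta\in C\ |\ \nabla u(\zeta)=x\}$ has at least
two points.  It is closed in $C$, and we show that $E=C$.  Let $P\subset C$ be
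compact, $\eta\in P\setminus E$, and $\zeta_0,\zeta_1\in E\cap P$.  Put
$d=\nabla u(\eta)-x\ne0$ and $e_i=(\eta-\zeta_i)/|\eta-\zeta_i|$.  By
\eqref{DeltaMon}, $e_i\cdot d\ge|d|/\Lambda$ for $i=0,1$, so
$$|e_0+e_1|\ge2/\Lambda\ .$$
In other words, a point of $P$ that sees two points of $E\cap P$ in nearly
opposite directions must belong to $E$.

This applies to all points near the midpoint of two distinct points of $E$, so
$E$ has nonempty interior.  Since $n\ge2$, it also applies to all points just
outside a closed ball contained in $E$, by looking along the tangents.  So any
such ball can be enlarged within $E$.  Consequently, $E$ contains every open
ball that lies in $C$ and is centered at an interior point of $E$.  The
interior of $E$ is therefore closed in the connected set $C$, and $E=C$.
\end{proof}

\end{document}
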